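# Minimax-Optimal Bounds for Nonlinear Reward Learning in Reinforcement Learning from Human Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In reinforcement learning from human feedback (RLHF), a nonlinear reward model is fitted to pairwise preferences by maximum likelihood. A recent bound shows that the parameter error of this fit tends to zero. However, it needs three bounded derivatives, a very small parameter set and a large sample, and it is loose when preferences are nearly deterministic. This paper gives a bound that holds at every sample size and on parameter sets of any radius. Besides a nonsingular design, it needs only a Lipschitz gradient and an identifiable true parameter. The bound contains a logarithmic factor that disappears once the sample size passes a threshold set by the curvature of the model. Far beyond this threshold, the leading constant is that of an efficient estimator. Except for nearly linear models, a matching lower bound shows that no estimator can improve the rate, the logarithmic factor or the threshold. We also find the exact radius below which identifiability is automatic, and we give computable and misspecified versions of the bound.

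## 1 Introduction

RLHF trains a policy against a reward model that has been estimated from human comparisons (Christiano et al., 2017; Ouyang et al., 2022). Errors in the reward parameters pass directly to the policy. It is therefore important to know how they depend on the sample size $n$, the dimension $d$ and the nonlinearity of the model.

For nonlinear rewards, the bound of Zhu et al. (2023) contains a term that does not decrease with $n$. Chen et al. (2026, Theorem 1) removed this term. They obtained an error of order $\zeta^{-1}\sqrt{d/n}$, where $\zeta$ is the smallest slope of the sigmoid over the model and can be exponentially small in the reward range. Their theorem applies only to a small parameter ball and a large sample, and it has no accompanying lower bound.

We analyze the same estimator and determine which of these restrictions are necessary. Our contributions are as follows (see also Table 1).

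(1) We bound the error for every $n$ and every radius, with $\zeta^{-1/2}$ in place of $\zeta^{-1}$ (Theorem 1). After an explicit burn-in, the leading constant tends to one (Theorem 2).

(2) We prove a matching minimax lower bound (Theorem 3). Let $b_2$ be the curvature, $\mu$ the identifiability margin and $\bar v$ the average label variance. In the range stated in Subsection 5.3, the optimal squared Euclidean error at confidence $1-e^{-t}$ has order
$$\frac1{\mu n}\left[d\log\Big(e+\frac{b_2^2d\bar v}{\mu^2n}\Big)+t\right].$$

(3) We find the exact radius below which a nonsingular design guarantees identifiability (Proposition 1). We also treat rewards outside the model (Proposition 3), a question left open by Chen et al. (2026).

| | This paper | Chen et al. (2026) |
|---|---|---|
| Smoothness | Lipschitz gradient | three bounded derivatives |
| Radius $B$ | arbitrary under identifiability, which is automatic up to order $d^{-1/2}$ | $O(\zeta d^{-2})$ |
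| Sample size | every $n$ | $\Omega(d^6\zeta^{-4})$ |
| Error in the design norm for large $n$ | $\zeta^{-1/2}\sqrt{d/n}$ | $\zeta^{-1}\sqrt{d/n}$ |
| Lower bound | Theorem 3 | none |

Table 1: The nonlinear case at constant confidence, with derivative bounds of order one and smallest design eigenvalue of order $1/d$.

## 2 Related Work

We review pairwise comparisons first, followed by linear and general reward classes.

**Learning from pairwise comparisons.** Shah et al. (2016) gave minimax bounds for the Bradley–Terry–Luce model, and Zhu et al. (2023) carried this analysis over to RLHF. The closest work to ours is Chen et al. (2026), whose setting and notation we adopt.

**Learning within the linear function class.** Bounds in the Fisher norm are known for logistic regression (Bach, 2010; Ostrovskii & Bach, 2021) and for linear utilities with fixed comparisons (Li & Xu, 2026). We borrow the use of the inequality $|\sigma''|\le\sigma'$ from this literature. Chardon et al. (2026) showed that the worst-case logistic log-likelihood ratio has order $d\log(en/d)$ for $d\ge3$. These analyses rely on linearity or on a convex loss.

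**Learning within the general function class.** Zhan et al. (2023) measure a reward class by its bracketing number. Spokoiny (2012) gives finite-sample likelihood expansions under abstract identifiability conditions. Spokoiny (2023) treats nonlinear regression using a modified objective, a warm start and third-order smoothness. Stamouli et al. (2024) obtain the optimal rate for nonlinear least squares after a burn-in, under an identifiability condition similar to ours. Shekhtman et al. (2025) turn Hellinger bounds into nearly optimal Fisher-weighted bounds. To our knowledge, none of these works determines the optimal dependence on curvature or proves that the resulting burn-in is necessary.

Our upper bound uses the classical midpoint, peeling and chaining arguments (Birgé & Massart, 1993; van de Geer, 2000). It also uses a Gaussian covering argument in the style of the dual Sudakov inequality (Ledoux & Talagrand, 1991). Our lower bound draws on the threshold effect in nonlinear modulation (Shannon, 1949; Merhav, 2010) and on soft covering (Wyner, 1975). The new ingredients are a covering adapted to the curvature and a smooth reward class showing that its cost is unavoidable.

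## 3 Preliminaries

*Notations:* We write $\|x\|$ for the Euclidean norm and $\|x\|_M=\sqrt{x^{\mathrm T}Mx}$. The letters $C,c$ denote positive universal constants that may change between occurrences. Let
$$\phi(z)=\log(1+e^z),\qquad \sigma=\phi',\qquad \psi(z)=2\arcsin\sqrt{\sigma(z)}.$$
Then $\sigma'=\sigma(1-\sigma)$, $|\sigma''|\le\sigma'$ and $\psi'=\sqrt{\sigma'}$.

### 3.1 Markov Decision Processes

In a finite-horizon Markov decision process, a policy $\pi$ generates a trajectory $\tau$. Its value under a trajectory reward $r$ is $J_r(\pi)=\mathbb E_{\tau\sim\pi}r(\tau)$. Let $\pi^*$ and $\hat\pi$ be optimal for the true reward $r^*$ and the learned reward, respectively. The performance gap is $G(\pi^*,\hat\pi)=J_{r^*}(\pi^*)-J_{r^*}(\hat\pi)$.

### 3.2 Human Feedback Model

The reward class is $\{r_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is a compact convex subset of the ball $\{\|\theta\|\le B\}$. The data are $n$ pairs $(\tau_1^i,\tau_2^i)$ with labels $p_i\in[0,1]$. We condition on the pairs and assume that the labels are then independent. This includes i.i.d. sampling. Put
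$$\eta^i_\theta=r_\theta(\tau_1^i)-r_\theta(\tau_2^i),\qquad q_i=\mathbb Ep_i,\qquad y_i=p_i-q_i.$$

**Assumption 1** (Realizability). *There is $\theta^*\in\Theta$ with $r^*=r_{\theta^*}$ and $q_i=\sigma(\eta^i_{\theta^*})$ for all $i$.*

## 4 Problem Formulation

The maximum likelihood estimator (MLE) $\hat\theta$ minimizes
$$L(\theta)=\frac1n\sum_{i=1}^n\big[\phi(\eta^i_\theta)-p_i\eta^i_\theta\big]$$
over $\Theta$. Its error is $\Delta=\hat\theta-\theta^*$.

**Assumption 2** (Smoothness). *For every $\tau$, the gradient $\nabla r_\theta(\tau)$ is $b_2$-Lipschitz on $\Theta$, and $\|\nabla r_{\theta^*}(\tau)\|\le b_1$.*

Let $x_i=\nabla\eta^i_{\theta^*}$ and $v_i=\sigma'(\eta^i_{\theta^*})$, so that $\|x_i\|\le2b_1$ and $\operatorname{Var}y_i\le v_i$. Define
$$\Sigma=\frac1n\sum_ix_ix_i^{\mathrm T},\quad \mathcal I=\frac1n\sum_iv_ix_ix_i^{\mathrm T},\quad \underline\alpha=\lambda_{\min}(\Sigma),\quad \bar v=\frac1n\sum_iv_i,\quad \zeta=\min_{\theta,i}\sigma'(\eta^i_\theta).$$
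We compare predicted preferences by the Fisher–Rao distance
$$h(\theta)^2=\frac1n\sum_i\big(\psi(\eta^i_\theta)-\psi(\eta^i_{\theta^*})\big)^2.$$
Taylor's formula and the triangle inequality give
$$|\eta^i_\theta-\eta^i_{\theta^*}-x_i^{\mathrm T}(\theta-\theta^*)|\le b_2\|\theta-\theta^*\|^2,\tag{1}$$
$$h(\theta)\ge\sqrt\zeta\,\big(\|\theta-\theta^*\|_\Sigma-b_2\|\theta-\theta^*\|^2\big).\tag{2}$$

**Assumption 3** (Identifiability). *For some $\mu>0$, we have $\mathcal I\succeq\mu I_d$ and $h(\theta)^2\ge\mu\|\theta-\theta^*\|^2$ on $\Theta$.*

Chen et al. (2026) already assume $\underline\alpha>0$. The next result shows that Assumption 3 adds only what consistent estimation requires. Put $\kappa=2b_2B/\sqrt{\underline\alpha}$.

**Proposition 1.** *Let Assumptions 1–2 hold.*

*(1) Assumption 3 holds for some $\mu$ if and only if $\underline\alpha>0$ and no $\theta\ne\theta^*$ in $\Theta$ has $\eta^i_\theta=\eta^i_{\theta^*}$ for all $i$.*

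*(2) If $\kappa<1$, then $h(\theta)\ge\sqrt\zeta(1-\kappa)\|\theta-\theta^*\|_\Sigma$, and one can take $\mu=\zeta(1-\kappa)^2\underline\alpha$.*

*(3) For all $\underline\alpha,b_2,B>0$ with $\kappa\ge1$ and all $n\ge d$, there is a model on the ball of radius $B$ in which every estimator errs by at least $\sqrt{\underline\alpha}/(2b_2)$, with probability at least $1/2$, at some $\theta^*$ with $\Sigma=\underline\alpha I_d$.*

The proof is in Appendices A and C.1.

## 5 Optimal Bounds for RLHF with General Function Approximation

Subsection 5.1 bounds the estimation error, and Subsection 5.2 transfers the bounds to the policy. Subsection 5.3 establishes their optimality and compares them with earlier work.

### 5.1 The Bounds for Reward Learning

For $t\ge0$, define
$$\omega_t^2=\frac{b_2^2(d+t)}{\mu^2n}\Big(\bar v+\frac{d+t}n\Big)+\frac{b_1^2(t+\log 2n)}{\mu n}.\tag{3}$$
The first term accounts for the curvature of the reward, and the second for that of the sigmoid. Both tend to zero as $n$ grows.

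**Theorem 1.** *Let Assumptions 1–3 hold and let $t\ge1$.*

*(1) Put $\Lambda=\log(e+\omega_0)$. With probability at least $1-e^{-t}$, every $\hat\theta\in\Theta$ with $L(\hat\theta)\le L(\theta^*)$ satisfies*
$$\mu\|\Delta\|^2\le h(\hat\theta)^2\le C\,\frac{d\Lambda+t}{n}.\tag{4}$$

*(2) If $\kappa<1$, the same holds with $\Lambda=\min\{\log(e+\omega_0),\log\frac1{\zeta(1-\kappa)}\}$. On that event, for all $\lambda\ge0$,*
$$\|\Delta\|_{\Sigma+\lambda I_d}\le\frac{C\sqrt{1+\lambda/\underline\alpha}}{1-\kappa}\sqrt{\frac{d\Lambda+t}{\zeta n}}.\tag{5}$$

Part (1) places no restriction on $n$ or $B$. By (2), it also controls the design norm, since $\|\Delta\|_\Sigma\le h(\hat\theta)/\sqrt\zeta+b_2h(\hat\theta)^2/\mu$.

The proof does not need the loss to be convex anywhere. We divide the parameters at a given statistical distance from $\theta^*$ into cells on which the model behaves like a linear one. The number of cells is governed by $\omega_0$, and chaining excludes each cell with high probability. Details are in Appendix C.2.

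Once $\omega_t$ is small, the constant can be made sharp.

**Theorem 2.** *Let Assumptions 1–3 hold, let $t\ge1$, and suppose $\omega_t\le c$. With probability at least $1-4e^{-t}$, every MLE satisfies*
$$\max\big\{h(\hat\theta),\ \sqrt\zeta\,\|\Delta\|_\Sigma\big\}\le(1+C\omega_t)\frac{\sqrt d+\sqrt{2t}}{\sqrt n}.\tag{6}$$
*On the same event, $\|\Delta\|_{\mathcal I}$ is at most the right side of (6) times $\exp\big(Cb_1\sqrt{(d+t)/(\mu n)}\big)$.*

For Bernoulli labels, an efficient estimator has $\sqrt n\|\Delta\|_{\mathcal I}$ asymptotically distributed as the norm of a standard Gaussian vector. The quantity $\sqrt d+\sqrt{2t}$ is the usual tail bound for that norm. The proof combines Theorem 1 with the first-order optimality condition, and it allows $\theta^*$ to lie on the boundary (Appendix C.3).

### 5.2 The Bound for the Suboptimal Performance Gap

**Corollary 1.** *On the event (4), with $\varepsilon^2=C(d\Lambda+t)/(\mu n)$, we have $G(\pi^*,\hat\pi)\le2b_1\varepsilon+b_2\varepsilon^2$.*

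Indeed, optimality of $\hat\pi$ gives $G(\pi^*,\hat\pi)\le2\sup_\tau|r_{\hat\theta}(\tau)-r_{\theta^*}(\tau)|$. Assumption 2 bounds the supremum by $b_1\|\Delta\|+b_2\|\Delta\|^2/2$.

### 5.3 Insight into the Bounds

**Theorem 3.** *Fix $d,n$, $t\ge2$, $v\in(0,1/4]$, $\mu>0$, $b_2\ge0$ and $b_1^2\ge15d\mu/v$. Put*
$$R=\frac{b_2^2dv}{\mu^2n},\qquad u=d\log(e+R)+t,$$
*and suppose $nv\ge Cu$. There are a cube $\Theta$, an infinitely differentiable reward class, $n$ pairs and a finite set $\mathcal A\subset\Theta$ with the following properties.*

*(1) Every $\theta^*\in\mathcal A$ satisfies Assumptions 2–3 with the given $b_1,b_2,\mu$. Moreover, $v/e\le\zeta\le\bar v\le ev$ and $\zeta\Sigma\succeq\mu I_d$.*

*(2) With Bernoulli labels, every estimator $\tilde\theta$ satisfies*
$$\max_{\theta^*\in\mathcal A}\ \mathbb P_{\theta^*}\Big(\|\tilde\theta-\theta^*\|^2\ge\frac{cu}{\mu n}\Big)\ge e^{-t}.\tag{7}$$

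*If $nv\ge Cdu$, then $\Theta$ can be taken to be a ball.*

The construction places exponentially many small smooth bumps in $\Theta$, each carrying its own random preference pattern. Every bump center is identifiable. Nevertheless, the labels cannot distinguish two distant groups of centers. The proof is in Appendix C.4.

The bounds (4) and (7) match whenever the last term of $\omega_0^2$ is $O(1+R)$. Since $\log2n\le\mu n/b_1^2+\log(2b_1^2/\mu)$, this holds for every $n$ allowed in Theorem 3 if
$$b_2^2dv\ge c\,\mu b_1^2\log(2b_1^2/\mu).$$
This condition says that the model is not nearly linear. In the scaling of Table 1, with $\mu\asymp v/d$, it reads $d^2\gtrsim\log(d/v)$. In this range, the burn-in $n\gtrsim b_2^2dv/\mu^2$ is both necessary and sufficient for a squared error of order $d/(\mu n)$.

The event in (7) also implies $\|\tilde\theta-\theta^*\|_\Sigma^2\ge cu/(\zeta n)$, so the power of $\zeta$ in (5) is optimal. For the MLE, the logarithm is needed even when $\kappa\le1/2$.

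**Proposition 2.** *For every $d$ and every $v\in(0,c]$, there is an instance on a ball with $\kappa\le1/2$ and $v/e\le\zeta\le v$ in which, with probability at least $1/2$, every MLE has $\|\Delta\|_\Sigma^2\ge c\,d\log(1/\zeta)/(\zeta n)$.*

The proof is in Appendix C.5.

We now compare with Theorem 1 of Chen et al. (2026). Let $c_1,c_2$ be their bounds on second and third derivatives, and put $K_0=8\zeta b_1b_2+b_1c_1d+2c_2d$. Their bound is the smaller root of $a_2x^2-a_1x+a_0$, where
$$a_0\ge\sqrt{\frac{d+2\log(2/\delta)}n},\qquad a_1\le\frac{\zeta\underline\alpha}{\lambda+\underline\alpha},\qquad a_2=\frac{K_0}{(\lambda+\underline\alpha)^{3/2}},$$
and $\delta$ is the failure probability. It is therefore at least $a_0/a_1\ge(1+\lambda/\underline\alpha)a_0/\zeta$.

In the nonlinear case, this root exists only if $n\ge16dK_0^2/(\zeta^4\underline\alpha^3)$. Because $\underline\alpha\le4b_1^2/d$, their radius condition forces $B<\zeta\underline\alpha/(2K_0)$, and hence $\kappa\le1/(4\sqrt d)$. Thus (5) applies whenever their theorem does. Up to a universal constant, it is smaller by a factor of at least
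$$\sqrt{\frac{1+\lambda/\underline\alpha}{\zeta\log(1/\zeta)}}.$$

## 6 Application of the Estimation Error Bounds

### 6.1 A Bound in Terms of the Learned Parameters

Define $\hat\Sigma$ and $\hat\alpha$ like $\Sigma$ and $\underline\alpha$, using gradients at $\hat\theta$. Let $\hat\omega_0$ be $\omega_0$ evaluated at $\mu=\zeta\hat\alpha/16$ and $\bar v=1/4$.

**Corollary 2.** *Under Assumptions 1–2, for $t\ge1$, the following holds with probability at least $1-e^{-t}$. If $\hat\alpha>0$ and $8b_2B\le\sqrt{\hat\alpha}$, then*
$$\|\Delta\|_{\hat\Sigma}^2\le C\,\frac{d\min\{\log(e+\hat\omega_0),\log(1/\zeta)\}+t}{\zeta n}.$$

By the calculation above, the premise holds whenever Theorem 2 of Chen et al. (2026) applies.

### 6.2 Rewards Outside the Model

**Proposition 3.** *Let the label means $q_i\in(0,1)$ be arbitrary, and let $\theta^*\in\Theta$ be any point satisfying Assumptions 2–3. Put $\mathcal E=\frac1n\sum_i(q_i-\sigma(\eta^i_{\theta^*}))^2/v_i$. For $t\ge1$, with probability at least $1-2e^{-t}$, every MLE satisfies*
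$$\mu\|\Delta\|^2\le h(\hat\theta)^2\le C\Big(\frac{d\log(e+\omega_0)+t}n+\mathcal E\Big).$$

Both results are proved in Appendix C.6.

**Remark 1.** Suppose a finite group of orthogonal maps preserves $\Theta$ and the rewards, as permutations of hidden units do. The points of $\Theta$ that are at least as close to $\theta^*$ as to any of its images form a compact convex set. This set contains an image of every MLE. Applying Theorems 1–2 to it bounds the error up to symmetry, and requires identifiability only up to symmetry.

## 7 Conclusion

We have bounded the error of nonlinear reward learning without restricting the sample size or the radius. There are two main findings: (i) a nonsingular design guarantees identifiability exactly when $B<\sqrt{\underline\alpha}/(2b_2)$; and (ii) given identifiability, curvature costs a logarithmic factor that is unavoidable before the burn-in and absent afterwards.

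Two issues remain open.

1). We have not shown that the second term in (3) is necessary. It matters for nearly linear models.

2). The results assume non-adaptive comparisons and a parameter that fits the data at least as well as $\theta^*$. They do not cover adaptive data collection or the cost of finding such a parameter.

## A Toy Example

In all constructions we specify $\eta^i_\theta$ directly. Each pair uses two new trajectories with rewards $\pm\eta^i_\theta/2$, and all other trajectories have reward zero.

**Example 1.** Let $n\ge d$. Choose $w_1,\dots,w_n\in\mathbb R^{d-1}$ with $\sum_iw_i=0$ and $\frac1n\sum_iw_iw_i^{\mathrm T}=\underline\alpha I_{d-1}$. Set
$$\eta^i_\theta=b_2\theta_1^2+w_i^{\mathrm T}(\theta_2,\dots,\theta_d).$$
The reward gradients are $b_2$-Lipschitz. If $\kappa\ge1$, the points $\pm\sqrt{\underline\alpha}\,e_1/(2b_2)$ lie in the ball of radius $B$. Both have $\Sigma=\underline\alpha I_d$, and they give the same Bernoulli label distribution. No estimate is at distance less than $\sqrt{\underline\alpha}/(2b_2)$ from both. This proves Proposition 1(3).

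## B Auxiliary Lemmas

**Lemma 1** (Standard chaining). *Let $T\subset\mathbb R^d$ have diameter at most one in a norm $\|\cdot\|_*$, and let $Z=\sum_iy_ig_i$ for deterministic functions $g_i$ on $T$. Suppose that, for all $\theta,\theta'\in T$,*
$$\sum_i\operatorname{Var}(y_i)\,(g_i(\theta)-g_i(\theta'))^2\le V\|\theta-\theta'\|_*^2,\qquad \max_i|g_i(\theta)-g_i(\theta')|\le M\|\theta-\theta'\|_*.$$
*Then, with probability at least $1-e^{-t}$,*
$$\sup_{\theta,\theta'\in T}|Z(\theta)-Z(\theta')|\le C\big(\sqrt{V(d+t)}+M(d+t)\big).$$
*If instead $\sum_i(g_i(\theta)-g_i(\theta'))^2\le V\|\theta-\theta'\|_*^2$, the conclusion holds with $M=0$.*

*Proof.* By Bernstein's inequality, or Hoeffding's in the second case, an increment exceeds $C\|\theta-\theta'\|_*(\sqrt{Vx}+Mx)$ in absolute value with probability at most $2e^{-x}$.

Let $T_0$ be one point of $T$. For $j\ge1$, let $T_j\subset T$ be a $2^{-j}$-net of size at most $(1+2^{j+1})^d\le e^{2jd}$. Link each point of $T_j$ to a nearest point of $T_{j-1}$, and apply the increment bound with $x=2jd+2j+t$. The failure probabilities sum to less than $e^{-t}$. Links at level $j$ have length at most $2^{1-j}$. Summing along chains and using continuity of $Z$ proves the claim. ∎

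**Lemma 2.** *Fix $\eta_0\in\mathbb R$, and put $q=\sigma(\eta_0)$, $v=\sigma'(\eta_0)$ and*
$$D(z)=\phi(\eta_0+z)-\phi(\eta_0)-qz,\qquad g(\eta)=\sigma^{-1}\Big(\frac{\sigma(\eta)+q}2\Big)-\eta_0.$$
*For $\eta\in\mathbb R$, write $z=\eta-\eta_0$, $m=\sigma(\eta)-q$ and $\varrho=|\psi(\eta)-\psi(\eta_0)|$. Then:*

*(a) $\varrho^2\le80D(g(\eta))$.*

*(b) $D(ag(\eta))\le2a^2D(g(\eta))$ for $a\in[0,1]$.*

*(c) $0\le g'\le1$ and $\sqrt v\,g'\le\psi'$.*

*(d) $\varrho^2\le mz$, $\ v|z|\le\sqrt v\,\varrho+mz$, and $|m|\le\sqrt v\,\varrho+\varrho^2/4$.*

*Proof.* Let $q'=\sigma(\eta)$, $\bar q=(q+q')/2$ and $U(p)=(\sqrt p,\sqrt{1-p})$.

(a) We have $D(g(\eta))=\mathrm{KL}(q\,\|\,\bar q)\ge\|U(q)-U(\bar q)\|^2$. Since $|\sqrt a-\sqrt{(a+b)/2}|\ge|\sqrt a-\sqrt b|/4$, this is at least $\|U(q)-U(q')\|^2/16$. The unit vectors $U(q),U(q')$ form an angle $\varrho/2\le\pi/2$. Their distance is $2\sin(\varrho/4)\ge\sqrt2\varrho/\pi$, and $8\pi^2<80$.

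(b) Write $g=g(\eta)$, and assume $g\ge0$ by symmetry. Taylor's formula gives
$$D(ag)=a^2g^2\int_0^1(1-s)\sigma'(\eta_0+asg)\,ds.$$
For $p=\sigma(\eta_0+asg)$ and $p'=\sigma(\eta_0+sg)$, we have $q\le p\le p'\le(1+q)/2$. Hence $p(1-p)\le p'(1-q)\le2p'(1-p')$. Integrating proves the claim.

(c) Concavity gives $2\bar q(1-\bar q)\ge v+\sigma'(\eta)$. Thus $0\le g'(\eta)\le\sigma'(\eta)/(v+\sigma'(\eta))$, which implies both bounds.

(d) The first inequality is Cauchy–Schwarz applied to $\int\sqrt{\sigma'}$. From $\sigma'(\eta_0+s)\ge ve^{-|s|}$ we obtain $\sqrt v\varrho\ge v|z|e^{-|z|}$ and $mz\ge v|z|(1-e^{-|z|})$. Their sum gives the second. The third is Taylor's formula for $\sigma=(1-\cos\psi)/2$ as a function of $\psi$. ∎

**Lemma 3** (Klein & Rio, 2005, Theorem 1.1, applied to a norm). *Let $X_i$ be independent centered vectors with $\|X_i\|\le\xi$ and $\sum_i\mathbb EX_iX_i^{\mathrm T}\preceq I_d$. With probability at least $1-e^{-t}$, the variable $S=\|\sum_iX_i\|$ satisfies*
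$$S\le\mathbb ES+\sqrt{2t(1+2\xi\,\mathbb ES)}+3\xi t.$$

## C Proofs of the Results

### C.1 Proof of Proposition 1

(1) Necessity is immediate. For sufficiency, note that $\mathcal I\succeq\zeta\underline\alpha I_d$. By (2), $h(\theta)\ge\frac12\sqrt{\zeta\underline\alpha}\,\|\theta-\theta^*\|$ in a neighborhood of $\theta^*$. On the remaining compact set, $h(\theta)/\|\theta-\theta^*\|$ is continuous and positive.

(2) Apply (2) together with $b_2\|\theta-\theta^*\|^2\le2b_2B\|\theta-\theta^*\|\le\kappa\|\theta-\theta^*\|_\Sigma$.

Part (3) is Example 1. ∎

### C.2 Proof of Theorem 1

**Step 1: Reduction to a shell.** Apply Lemma 2 with $\eta_0=\eta^i_{\theta^*}$. Write $D_i$ for $D$ and $g_i(\theta)$ for $g(\eta^i_\theta)$. Set
$$K(\theta)=\sum_iD_i(g_i(\theta)),\qquad Z(\theta)=\sum_iy_ig_i(\theta).$$
The difference $K-Z$ is the total log loss of the predictions $(\sigma(\eta^i_\theta)+q_i)/2$ minus that of the predictions $q_i$. Log loss is convex in the predicted probability, so
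$$K(\theta)-Z(\theta)\le\tfrac n2\big(L(\theta)-L(\theta^*)\big).\tag{8}$$
In particular, $K(\hat\theta)\le Z(\hat\theta)$.

Let $A_u=\{\theta\in\Theta:u\le K(\theta)\le2u\}$. We will show that
$$\mathbb P\Big(\sup_{A_u}Z>3u/4\Big)\le e^{-cu}\qquad\text{for all }u\ge Cd\Lambda.\tag{9}$$
Sum (9) over $u=2^ku_0$, $k\ge0$, with $u_0=C(d\Lambda+t)$. This gives $K(\hat\theta)\le u_0$ with probability at least $1-e^{-t}$. Since $nh^2\le80K$ by Lemma 2(a), the bound (4) follows.

**Step 2: Covering the shell.** On $A_u$, we have $nh^2\le160u$, and so $\|\theta-\theta^*\|\le s:=\sqrt{160u/(n\mu)}$. Put
$$\nu=\bar v+\frac un,\qquad \varsigma^{-2}=8b_1^2\log 8n+\frac{2560\,b_2^2d\nu}\mu,$$
$$Q=\Big\{w:\ \max_i|x_i^{\mathrm T}w|\le1,\ \ \|w\|\le2\varsigma\sqrt d\Big\}.$$
A $N(0,\varsigma^2I_d)$ vector violates each of these two constraints with probability at most $1/4$. This follows from a union bound for the first and Markov's inequality for the second. Hence $\operatorname{vol}Q\ge\frac12(2\pi\varsigma^2)^{d/2}$.

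Choose a maximal family $\theta^1,\dots,\theta^N\in A_u$ whose translates $\theta^j+Q$ are disjoint. The cells $A_u\cap(\theta^j+2Q)$ cover $A_u$. The translates lie in a ball of radius $s+2\varsigma\sqrt d$, and a ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Therefore
$$N\le2\Big[\sqrt e\Big(2+\frac s{\varsigma\sqrt d}\Big)\Big]^d\le\Big[C(1+\omega_0)\frac ud\Big]^d,\tag{10}$$
where we used $u\ge d$ and $\nu\le(u/d)(\bar v+d/n)$.

**Step 3: Oscillation within a cell.** Let $\theta,\theta'$ lie in cell $j$. Write $w=\theta-\theta'$ and $\delta_i=\eta^i_\theta-\eta^i_{\theta'}$, and let $\|\cdot\|_Q$ be the norm with unit ball $Q$. Along the segment between the two points, $\nabla\eta^i$ is within $2b_2s$ of $x_i$. Thus
$$|\delta_i-x_i^{\mathrm T}w|\le2b_2s\|w\|\le\sqrt{u/(n\nu)}\,\|w\|_Q.\tag{11}$$
Since $u\le n\nu$, we get $|\delta_i|\le2\|w\|_Q$. In particular, $|\eta^i_\theta-\eta^i_{\theta^j}|\le4$ on the cell. Over this interval, $\sigma'$ is within a factor $e^4$ of $\sigma'(\eta^i_{\theta^j})$.

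Let $\tilde v_i=\min\{v_i,\sigma'(\eta^i_{\theta^j})\}$. By Lemma 2(c),
$$|g_i(\theta)-g_i(\theta')|\le|\delta_i|,\qquad v_i(g_i(\theta)-g_i(\theta'))^2\le e^4\tilde v_i\delta_i^2.\tag{12}$$
Also,
$$\sum_i\tilde v_i\delta_i^2\le e^4\sum_i\big(\psi(\eta^i_\theta)-\psi(\eta^i_{\theta'})\big)^2\le e^4n\big(h(\theta)+h(\theta')\big)^2\le Cu.\tag{13}$$
Define a norm by
$$\|w\|_*^2=\|w\|_Q^2+\frac1u\sum_i\tilde v_i(x_i^{\mathrm T}w)^2.$$
Because $\sum_i\tilde v_i\le n\nu$, (11) and (13) show that the cell has diameter at most $C$ in this norm. By (11) and (12), Lemma 1 applies after rescaling, with $V=Cu$ and $M=C$.

Take its deviation parameter to be $c_0u$, where $c_0\le1/64$ is a small universal constant. For $u\ge d/c_0$, the oscillation of $Z$ on the cell is then at most $u/4$, except with probability $e^{-c_0u}$.

**Step 4: The cell centers.** Convexity gives $\mathbb Ee^{p_iz}\le1-q_i+q_ie^z$, so $\log\mathbb Ee^{y_iz}\le D_i(z)$. Lemma 2(b) with $a=1/16$ and Markov's inequality yield
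$$\mathbb P\big(Z(\theta^j)>u/2\big)\le\exp\Big(-\frac u{32}+\frac{K(\theta^j)}{128}\Big)\le e^{-u/64}.$$
The probability in (9) is therefore at most $2Ne^{-c_0u}$. By (10), $\log2N\le c_0u/2$ whenever $u\ge Cd\log(e+\omega_0)$. This proves part (1).

**Step 5: The case $\kappa<1$.** A second covering is now available. By Proposition 1(2), $A_u$ lies in a $\Sigma$-ball of radius $\sqrt{160u/(n\zeta)}/(1-\kappa)$. It is therefore covered by at most $[C/(\sqrt\zeta(1-\kappa))]^d$ $\Sigma$-balls of radius $\sqrt{u/n}$ with centers in $A_u$. For any two points of $\Theta$,
$$\Big(\frac1n\sum_i\delta_i^2\Big)^{1/2}\le\|w\|_\Sigma+4b_2B\|w\|\le3\|w\|_\Sigma.$$
The second form of Lemma 1 thus applies on each cell with $V=Cu$. Together with Step 4, this proves (9) for $\Lambda=\log\frac1{\zeta(1-\kappa)}$. We use whichever covering gives the smaller $\Lambda$.

Finally, (5) follows from Proposition 1(2) and $\Sigma+\lambda I_d\preceq(1+\lambda/\underline\alpha)\Sigma$. ∎

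### C.3 Proof of Theorem 2

Write $u=d+t$, $\nu=\bar v+u/n$, $\omega=\omega_t$, $h=h(\hat\theta)$ and $\xi=2b_1/\sqrt{n\mu}$. Define
$$w_0=(n\mathcal I)^{-1}\sum_iy_ix_i,\qquad k_i=x_i^{\mathrm T}w_0,\qquad e_i(\theta)=(\nabla\eta^i_\theta-x_i)^{\mathrm T}(\theta-\theta^*).$$
Each of the following four events has probability at least $1-e^{-t}$.

(i) By Theorem 1, $h^2\le Cu/n$ and $\|\Delta\|\le s:=C\sqrt{u/(n\mu)}$. By (3), this radius satisfies
$$b_2s^2\sqrt\nu\le C\omega\sqrt{u/n},\qquad b_2s^2\le C\omega.\tag{14}$$

(ii) We have $\sqrt n\|w_0\|_{\mathcal I}\le(1+C\omega)(\sqrt d+\sqrt{2t})$. This is Lemma 3 with $X_i=y_i(n\mathcal I)^{-1/2}x_i$, because $\mathbb ES\le\sqrt d$ and $\xi\sqrt t\le2\omega$.

(iii) We have $\max_i|k_i|\le C\omega$. Indeed, $k_i$ has variance at most $\xi^2$ and is a sum of independent centered terms bounded by $\xi^2$. Apply Bernstein's inequality at level $t+\log2n$ and a union bound.

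(iv) For all $\theta\in\Theta$ within distance $s$ of $\theta^*$, we have $|\frac1n\sum_iy_ie_i(\theta)|\le Cb_2s^2\sqrt{u\nu/n}$. On this set, $e_i$ is $4b_2s$-Lipschitz and vanishes at $\theta^*$. So Lemma 1 applies with $M=8b_2s^2$ and $V=n\bar vM^2$.

Assume that all four events occur. Let $z_i,m_i,\varrho_i$ be as in Lemma 2, with $\eta_0=\eta^i_{\theta^*}$ and $\eta=\eta^i_{\hat\theta}$. Since $\Theta$ is convex, $\nabla L(\hat\theta)^{\mathrm T}\Delta\le0$. Equivalently,
$$\sum_i(m_i-y_i)\big(x_i^{\mathrm T}\Delta+e_i(\hat\theta)\big)\le0.$$
Use $\sum_iy_ix_i=\sum_iv_ik_ix_i$, inequality (1), and $|e_i(\hat\theta)|\le2b_2s^2$. This gives
$$\frac1n\sum_im_iz_i\le\frac1n\sum_iv_ik_iz_i+\frac{b_2s^2}n\sum_i\big(3|m_i|+v_i|k_i|\big)+\frac1n\sum_iy_ie_i(\hat\theta).\tag{15}$$
By Lemma 2(d) and Cauchy–Schwarz,
$$\frac1n\sum_i|m_i|\le\sqrt{\bar v}\,h+\frac{h^2}4,\qquad \frac1n\sum_iv_i|k_i|\le\sqrt{\bar v}\,\|w_0\|_{\mathcal I}.$$
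Both quantities are at most $C\sqrt{u\nu/n}$. By (iv) and (14), the last two terms of (15) total at most $C\omega u/n$. Lemma 2(d) also gives
$$\frac1n\sum_iv_ik_iz_i\le\|w_0\|_{\mathcal I}\,h+\max_i|k_i|\cdot\frac1n\sum_im_iz_i,\qquad h^2\le\frac1n\sum_im_iz_i.$$
Consequently,
$$(1-C\omega)h^2\le\|w_0\|_{\mathcal I}\,h+C\omega u/n.$$
If $h\le\sqrt{u/n}$, the claimed bound on $h$ already holds. Otherwise, divide by $h$ and use (ii).

For the design norm, (2) and $\zeta\le\nu$ give $\sqrt\zeta\|\Delta\|_\Sigma\le h+\sqrt\nu\,b_2s^2$. For the Fisher norm, $\varrho_i\ge\sqrt{v_i}|z_i|e^{-|z_i|/2}$ and $|z_i|\le2b_1s+b_2s^2$ give
$$\|\Delta\|_{\mathcal I}\le e^{b_1s+b_2s^2/2}h+\sqrt\nu\,b_2s^2.$$
Both remaining claims now follow from (14). ∎

### C.4 Proof of Theorem 3

We use the following standard fact (Tsybakov, 2009, Section 2.4). Any test between two distributions has average error at least
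$$\frac{1-\mathrm{TV}}2\ge\max\Big\{\frac{e^{-\mathrm{KL}}}4,\ \frac{1-\sqrt{\mathrm{KL}/2}}2\Big\}.\tag{16}$$

Let $\Lambda_*=\log(e+R)$, and let $R_0$ be a large universal constant. In each of three cases we choose a number $u'$ with $cu\le u'\le u$. Choose $\eta_0$ with $\sigma'(\eta_0)=v$, and set
$$m=d\Big\lfloor\frac n{2d}\Big\rfloor\in\Big[\frac n4,\frac n2\Big],\qquad \gamma=\frac{60\mu}v,\qquad a^2=\frac{u'}{100nv},\qquad B=\frac a{\sqrt\gamma},\qquad \ell=\frac B{\sqrt d}.$$
Let $\Theta=[-\ell,\ell]^d$. Since $B^2=u'/(6000\mu n)$, it suffices to force an error of at least $B/2$.

The comparisons form two blocks of size $m$.

- Block I contains $m/d$ copies of $\eta_\theta=\eta_0+\sqrt{\gamma d}\,\Phi_k(\theta)$ for each $k\le d$.
- Block II has $\eta^i_\theta=\eta_0+a\Psi_i(\theta)$ for $i\le m$.

The remaining comparisons have $\eta_\theta=\eta_0$. In all cases $|\Phi_k|\le2\ell$ and $|\Psi_i|\le1$. Hence $|\eta^i_\theta-\eta_0|\le2a\le1$, and all slopes $\sigma'(\eta^i_\theta)$ lie in $[v/e,ev]$.

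At every $\theta^*\in\mathcal A$, the Jacobians of $\Phi$ and $\Psi$ will be $I_d$ and $0$. Thus $\Sigma=(m/n)\gamma I_d$ and $\mathcal I\succeq\zeta\Sigma\succeq\mu I_d$. The reward gradients at $\theta^*$ have norm at most $\sqrt{\gamma d}/2\le b_1$.

In the first two cases, take $\Phi(\theta)=\theta$ and $\Psi=0$. Assumptions 2–3 then hold at every point, and $\mathrm{KL}(P_\theta\|P_{\theta'})\le\frac{ev}2m\gamma\|\theta-\theta'\|^2$.

**Case 1: $t\ge d\Lambda_*$.** Take $u'=t$ and $\mathcal A=\{\pm(\ell,\dots,\ell)\}$. These points are $2B$ apart, and their divergence is at most $et/100$. By (16), an error of at least $B$ has probability at least $\frac14e^{-et/100}\ge e^{-t}$ at one of them.

**Case 2: $t<d\Lambda_*$ and $R<R_0$.** Take $u'=d$ and $\mathcal A=\{\pm\ell\}^d$ with the uniform prior, as in Assouad's lemma. Neighboring vertices have divergence at most $e/100$. By (16), each sign is misestimated with probability at least $7/16$. With probability at least $1/4$, at least $d/4$ signs are therefore wrong. The error is then at least $B/2$.

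**Case 3: $t<d\Lambda_*$ and $R\ge R_0$.** Take $u'=d\Lambda_*$.

*The reward class.* Fix a smooth function $f:\mathbb R\to[0,1]$ that equals one near zero and vanishes on $[1,\infty)$. The bump $\beta(w)=f(\|w\|^2)$ has Hessian $2f'I_d+4f''ww^{\mathrm T}$, whose norm is at most a universal constant $C_\beta$.

Put $\rho^2=C_\beta a/b_2$. Then $(B/\rho)^4=a^2b_2^2/(C_\beta\gamma)^2\ge cR$. By comparing volumes, a maximal $2\rho$-separated subset of $[\ell/2,\ell]^d$ has at least $(B/(17\rho))^d$ points. For large $R_0$, this is at least $e^{d\Lambda_*/5}$.

Let $\mathcal A_+$ consist of $N=\lceil e^{d\Lambda_*/5}\rceil$ of these points, and let $\mathcal A_-=-\mathcal A_+$. The two sets are at least $B\ge2\rho$ apart. Write $\mathcal A=\mathcal A_+\cup\mathcal A_-=\{\theta^1,\dots,\theta^{2N}\}$ and $\beta_j(\theta)=\beta((\theta-\theta^j)/\rho)$. At most one bump is nonzero at any point. For sign vectors $\epsilon^j\in\{\pm1\}^m$, define
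$$\Phi(\theta)=\theta-\sum_j\beta_j(\theta)\theta^j,\qquad \Psi(\theta)=\sum_j\beta_j(\theta)\epsilon^j.$$
These maps have the bounds and Jacobians stated above. Since $\sqrt{\gamma d}\,|\theta^j_k|\le a$, every $\eta^i$ has Hessian norm at most $C_\beta a/\rho^2=b_2$. Thus Assumption 2 holds.

*Choice of the signs.* We have $\Phi(\theta^j)=0$ for all $j$, so only Block II carries information about $j$. Its labels are independent with means $\sigma(\eta_0+a\epsilon^j_i)$. Let $P_\pm$ be the uniform mixtures of these label distributions over $\mathcal A_\pm$. Let $P_0$ be the product Bernoulli distribution with common mean $\bar q=[\sigma(\eta_0+a)+\sigma(\eta_0-a)]/2$.

Draw all signs independently and uniformly. The components of each mixture are then independent, with expectation $P_0$. The $\chi^2$ divergence of one coordinate from $\mathrm{Bernoulli}(\bar q)$ is at most $(eva)^2/(v/e)=e^3va^2$. Hence, for large $R_0$,
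$$\mathbb E\chi^2(P_\pm\|P_0)\le\frac{(1+e^3va^2)^m}N\le e^{d\Lambda_*/8-d\Lambda_*/5}\le\frac1{16}.$$
By Markov's inequality, each of the two divergences exceeds $1/4$ with probability at most $1/4$. By Hoeffding's inequality, some two sign vectors have inner product above $m/2$ with probability at most $2N^2e^{-m/8}$. This is at most $1/4$ because $n\ge Cu$. We can therefore fix signs such that
$$\chi^2(P_\pm\|P_0)\le\tfrac14,\qquad \langle\epsilon^j,\epsilon^k\rangle\le\tfrac m2\quad(j\ne k).$$

*Identifiability.* Take $\theta^*=\theta^j$ and $\theta\in\Theta$, and put $S=\sum_i(\eta^i_\theta-\eta^i_{\theta^j})^2$. If $b=\beta_k(\theta)>0$ for some $k\ne j$, Block II gives
$$S\ge a^2\|b\epsilon^k-\epsilon^j\|^2\ge ma^2(1-b+b^2)\ge\tfrac34m\gamma B^2\ge\tfrac3{16}m\gamma\|\theta-\theta^j\|^2.$$
Otherwise, let $b=\beta_j(\theta)$. Then $\theta-\theta^j=\Phi(\theta)-(1-b)\theta^j$ and $\|\theta^j\|\le B$, so
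$$S=m\gamma\big(\|\Phi(\theta)\|^2+(1-b)^2B^2\big)\ge\tfrac12m\gamma\|\theta-\theta^j\|^2.$$
In both situations,
$$h(\theta)^2\ge\frac{\zeta S}n\ge\frac{3v\gamma}{64e}\|\theta-\theta^j\|^2\ge\mu\|\theta-\theta^j\|^2.$$
Thus Assumption 3 holds.

*The testing argument.* Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, we have $\mathrm{TV}(P_+,P_-)\le1/2$. An estimate at distance less than $B/2$ from the truth identifies the correct set $\mathcal A_\pm$. By (16), it fails to do so with probability at least $1/4\ge e^{-t}$ at some point of $\mathcal A$.

Finally, on the ball of radius $B$ we have $|\eta^i_\theta-\eta_0|\le a(\sqrt d+1)$. This is at most one when $nv\ge Cdu$, and the argument then applies to the ball unchanged. ∎

### C.5 Proof of Proposition 2

Let $\Theta$ be the unit ball and $\theta^*=0$, and use Bernoulli labels. Put $\rho=C_1v^{1/4}$ for a large universal constant $C_1$. For small $v$, the ball of radius $1/4$ around $\frac34e_1$ contains $N=\lceil v^{-d/5}\rceil$ points $\theta^j$ that are $2\rho$-separated. Also, $\rho\le1/4$ and $\log N\ge d$. Define $\beta_j$ and $\eta_0$ as in Appendix C.4.

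Take $n=2m$, where $m=d2^k$ and $k$ is large. Choose pairwise orthogonal $\epsilon^j\in\{\pm1\}^m$ by repeating rows of a Hadamard matrix. Set
$$\gamma=\frac{10^{-4}\log N}{vm},\qquad a^2=\frac{\log N}m.$$
Block I has $m/d$ copies of $\eta_0+\sqrt{\gamma d}\,\theta_l$ for each $l\le d$. Block II has $\eta^i_\theta=a\sum_j\beta_j(\theta)\epsilon^j_i$, with no offset. Then $\Sigma=\frac\gamma2I_d$, and we may take $b_2=C_\beta a/\rho^2$. Hence $\kappa\le C/C_1^2\le1/2$. For large $m$, we also have $v/e\le\zeta\le v$.

Consider the log-likelihood ratio against $\theta^*$. Block I contributes at most $\|\sum_iy_ix_i\|+evm\gamma/2$ in absolute value, uniformly on $\Theta$. We have
$$\mathbb E\Big\|\sum_iy_ix_i\Big\|^2=vm\gamma d\le10^{-4}\log^2N.$$
So this contribution is at most $\frac18\log N$ with probability at least $0.99$.

Block II contributes zero outside the bumps. At $\theta^j$, it contributes at least $\frac12\sqrt{\log N}\,X_j-\frac18\log N$, where $X_j=2m^{-1/2}\sum_iy_i\epsilon^j_i$ and the sum runs over Block II. As $m\to\infty$, the vector $(X_j)$ converges in distribution to $N(0,I_N)$. For small $v$ and large $m$, we therefore have $\max_jX_j\ge\sqrt{\log N}$ with probability at least $0.9$.

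On both events, the log-likelihood ratio is at least $\frac14\log N$ at some $\theta^j$ and at most $\frac18\log N$ outside the bumps. Every MLE then lies in a bump. Thus $\|\Delta\|\ge1/4$ and $\|\Delta\|_\Sigma^2\ge\gamma/32\ge c\,d\log(1/\zeta)/(\zeta n)$. ∎

### C.6 Proofs of Corollary 2 and Proposition 3

*Proof of Corollary 2.* Assumption 2 gives $\big|\|w\|_{\hat\Sigma}-\|w\|_\Sigma\big|\le4b_2B\|w\|$ for all $w$. The premise therefore implies
$$\|w\|_{\hat\Sigma}\le2\|w\|_\Sigma,\qquad \kappa\le\tfrac12,\qquad \zeta(1-\kappa)^2\underline\alpha\ge\zeta\hat\alpha/16.$$
The quantities $\underline\alpha$ and $\kappa$ do not depend on the labels. If $\underline\alpha=0$ or $\kappa>1/2$, the premise never holds. Otherwise, apply Theorem 1(2) with $\mu=\zeta(1-\kappa)^2\underline\alpha$. Whenever the premise holds, $\omega_0\le\hat\omega_0$, and the claim follows. ∎

*Proof of Proposition 3.* Follow Appendix C.2, now applying Lemma 2 with $\eta_0=\sigma^{-1}(q_i)$. Let $q_i^*=\sigma(\eta^i_{\theta^*})$. Let $W$ be the total log loss of $(q_i^*)$ minus that of $(q_i)$. The convexity argument for (8) gives $K(\hat\theta)\le Z(\hat\theta)+W/2$. Convexity in $p_i$ gives
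$$\mathbb Ee^W\le\prod_i\Big(\frac{q_i^2}{q_i^*}+\frac{(1-q_i)^2}{1-q_i^*}\Big)\le e^{n\mathcal E}.$$
Hence $W\le n\mathcal E+t$ with probability at least $1-e^{-t}$.

Consider shells with $u\ge n\mathcal E$. We have $K(\theta^*)\le\sum_i\mathrm{KL}(q_i\|q_i^*)\le n\mathcal E$. Lemma 2(a) and the triangle inequality therefore give $nh^2\le Cu$ on $A_u$. Moreover,
$$\sum_iq_i(1-q_i)\le\sum_i\big(v_i+|q_i-q_i^*|\big)\le2n\bar v+n\mathcal E\le2n\nu.$$
With these two estimates, Steps 2–4 hold with $q_i(1-q_i)$ in place of $v_i$ and with larger universal constants. So (9) holds for $u\ge C(d\log(e+\omega_0)+n\mathcal E)$.

Start the sum over shells at $u_0=C(d\log(e+\omega_0)+t+n\mathcal E)$. Then $W/2<u/4$ on every shell, so $K(\hat\theta)\le u_0$ with probability at least $1-2e^{-t}$. Lemma 2(a) and the triangle inequality give $nh(\hat\theta)^2\le Cu_0$. ∎
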